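# A Short Proof of the Robustness Theorem for Tracking on a Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*— Oh and Sastry proposed a distributed Viterbi algorithm that tracks an object on a graph of binary sensors while ignoring false detections. Their robustness theorem concerns the unpruned algorithm, with a common detection probability of at least 1/2 and a common false detection probability of at most 1/2. It bounds the factor by which the output can be less probable than a maximum a posteriori trajectory. We derive this theorem, with the same factor, from a single identity: the algorithm exactly maximizes the posterior multiplied by a power of the prior. We also shorten the proofs of their two pruning theorems, which bound the probability that the true trajectory fails a pruning test. An example shows that the pruning bounds do not extend to the event that the pruned algorithm returns a suboptimal trajectory.**

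## I. Introduction

A network of cheap sensors can follow a moving object even if each sensor reports one bit at a time and none knows its own coordinates. It is enough to know between which sensors the object can move. The position of the object is then a hidden Markov chain on a graph, and a trajectory can be estimated by the Viterbi algorithm [2].

Oh and Sastry [1] developed this idea into a distributed algorithm and proved three theorems about it. Two concern the pruning of trajectories with few detections. The third, which we regard as the main theorem, concerns false detections. The algorithm does not model them, yet for identical sensors whose two error probabilities are at most 1/2, its output is within an explicit factor $\alpha$ of the maximum a posteriori (MAP) probability.

The proof in [1] is the only earlier one known to us. It expresses the probability ratio of the output and a MAP trajectory through their detection counts. It then uses the optimality of both trajectories to confine the difference of the counts to an interval, compares their priors, and minimizes the ratio over that interval.

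In this paper we keep the reduction to detection counts and replace all the later steps by an identity. If $\mu$ is the prior, $P$ the joint distribution and $Q$ the score maximized by the algorithm, then, apart from degenerate parameter values,
$$\mu^{\lambda}P\ \propto\ Q^{1+\lambda}$$
for a constant $\lambda\ge0$. So the algorithm maximizes $\mu^\lambda P$, and $\alpha$ is the cost of removing the weight $\mu^\lambda$. We also prove both pruning bounds without the inductive comparison lemma and the auxiliary Bernoulli process of [1].

The ingredients have precedents. Lember and Koloydenko [3] study a family of decoders that includes the maximizers of the posterior times a power of the prior. Our observation is that the algorithm of [1] is such a decoder. Dividing out the likelihood of pure noise is standard in track-before-detect methods [4], and a similar reduction to a sum along a path is used for Gaussian signals on graphs in [5]. The pruning argument is the usual proof of Chernoff's bound [6], applied directly to the detections.

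Sections II and III give the model and the algorithm. Sections IV and V state the pruning and robustness theorems, numbered as in [1], and the Appendix proves them. The proof of the main theorem, in Appendix C, does not use Section IV.

## II. Problem Formulation

The sensors are the vertices of the passage connectivity graph $G=(V,E)$, where $V=\{1,\dots,N\}$. Their sensing regions are disjoint, and an edge means that the object can pass directly between two regions. Let $\mathrm{NB}_i$ be the set of neighbors of $i$, including $i$ itself.

The position $X_t$ of the object is a Markov chain with initial distribution $\pi$ and transition probabilities $p_{ij}$, which vanish for $j\notin\mathrm{NB}_i$. A trajectory $x=(x_1,\dots,x_T)$ has prior probability
$$\mu(x)=\pi_{x_1}\prod_{t=2}^T p_{x_{t-1}x_t}.$$
Call $x$ *feasible* if $\mu(x)>0$, and let $m$ be the least prior probability of a feasible trajectory.

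Sensor $i$ reports a bit $Y_t^i$ at time $t$. Given the trajectory, these bits are independent. The bit $Y_t^i$ equals 1 with the detection probability $\eta_i$ if $X_t=i$, and with the false detection probability $\xi_i$ otherwise. Writing $f_p(1)=p$ and $f_p(0)=1-p$, the joint distribution is
$$P(x,y)=Q(x,y)\prod_{t=1}^T\prod_{i\ne x_t}f_{\xi_i}(y_t^i),\qquad Q(x,y)=\mu(x)\prod_{t=1}^T f_{\eta_{x_t}}(y_t^{x_t}).\tag{1}$$
We consider only observations $y$ of positive probability. A *MAP trajectory* $x^*$ is a maximizer of $P(\cdot,y)$, and it is necessarily feasible.

*Definition 1:* The *detection count* of $x$ at time $t$ is $S_t(x)=\sum_{k=1}^t y_k^{x_k}$. We write $S(x)$ for $S_T(x)$.

## III. Distributed Tracking Algorithm

### A. Tracking

In the algorithm of [1], node $i$ starts with $\delta_1(i)=\pi_i f_{\eta_i}(y_1^i)$. At each later time it uses the values sent by its neighbors to compute
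$$\delta_t(i)=f_{\eta_i}(y_t^i)\max_{j\in\mathrm{NB}_i}p_{ji}\,\delta_{t-1}(j),\tag{2}$$
and it stores a pointer to a maximizing $j$.

### B. Backtracking

The output $q$ is found by following the pointers back from a node with the largest $\delta_T$. Ties may be broken arbitrarily.

Extending a trajectory from $j$ to $i$ at time $t$ multiplies its score $Q$ by $p_{ji}f_{\eta_i}(y_t^i)$. By induction, $\delta_t(i)$ is the best score among trajectories of length $t$ ending at $i$, and the pointers trace a trajectory with that score. Hence
$$Q(q,y)=\max_x Q(x,y).\tag{3}$$
This is the only property of the algorithm that the main theorem needs.

## IV. Pruning

### A. Pruning Strategies

In this section there are no false detections, and $\eta=\min_i\eta_i>0$. A pruning strategy consists of test times $t$ and thresholds $\theta_t$. A trajectory $x$ *fails* the test at time $t$ if $S_t(x)<\theta_t$. A node whose stored trajectory fails does not transmit at that time.

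Let $W_T$ be the event that the true trajectory $X$ fails a test by time $T$, and let $W_\infty$ be the event that it ever does. These are the events estimated in the proofs of [1]. Without false detections, every trajectory of positive posterior probability passes through every detection, so it has the same counts as $X$. Thus $W_T$ is also the event that a MAP trajectory fails a test.

*Theorem 1 (Finite Horizon):* Let $\epsilon>0$, and let $s\le T$ be a positive integer with $s\epsilon\le T$. Suppose that tests occur only at multiples of $s$, with
$$\theta_t\le\eta t\left(1-\sqrt{\frac{2}{\eta t}\log\frac{T}{s\epsilon}}\right).$$
Then $P(W_T)<\epsilon$.

*Theorem 2 (Infinite Horizon):* Let $\epsilon>0$, and let $s$ be a positive integer. Suppose that tests occur only at multiples of $s$, with
$$\theta_t\le\eta t\left(1-\sqrt{\frac{2}{\eta s}\log\frac{1+\epsilon}{\epsilon}}\right).$$
Then $P(W_\infty)<\epsilon$.

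The condition $s\epsilon\le T$ only ensures that the square root is real. In [1] there are further lower bounds on $s$, involving in Theorem 1 a time $t_0$ before which no test occurs. They make the displayed threshold bounds positive and are not needed for the conclusions.

### B. Discussion

The text of [1] also describes $W_T$ as the event that the pruned algorithm gives an incorrect answer. If this is read as "the output is not $q$" or as "the output is not a MAP trajectory," the bound is false, and we do not claim it.

For a counterexample, take two adjacent sensors with $\pi=(2/3,1/3)$, $p_{ij}=\pi_j$ and $\eta_1=\eta_2=3/5$. A visit to vertex 1 contributes a factor of at least $4/15$ to $Q$, and a visit to vertex 2 contributes at most $3/15$. So $q=(1,\dots,1)$ for every $y$.

Fix $\epsilon<1/5$, let $T=s+1$, and test at time $s$ with the largest threshold allowed by either theorem. Then $\theta_s=3s/5-O(\sqrt s)$, while $S_s(q)$ is binomial with mean $2s/5$. Hence $q$ is pruned with probability tending to 1 as $s\to\infty$. Moreover, any output of the pruned algorithm ends at vertex 1. But sensor 2 fires at time $T$ with probability $1/5$, and then every MAP trajectory ends at vertex 2. The further conditions of [1] hold in this example for large $s$, with $t_0=s$.

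## V. Robustness

We now allow false detections and run the algorithm without pruning.

*Theorem 3:* Suppose that $\eta_i=\eta\in(1/2,1)$ and $\xi_i=\xi\in(0,1/2]$ for all $i$. Let $q$ be the output of the algorithm of Section III, and let $x^*$ be a MAP trajectory. Then
$$P(q,y)\le P(x^*,y)\le\alpha P(q,y),\qquad \alpha=\left(\frac{1-\xi}{\xi}\right)^{\frac{\log(\mu(q)/m)}{\log(\eta/(1-\eta))}}.\tag{4}$$

The hypotheses are written in [1] as $\eta\ge1/2$ and $\xi\le1/2$. The range above is exactly the part of that region where the formula for $\alpha$ involves no division by zero. Appendix D treats the endpoints.

The factor $\alpha$ can be attained. Take $T=1$, $N=2$, $\pi=(\eta,1-\eta)$ and $y=(0,1)$. The two vertices have the same score $Q$, so the algorithm may return vertex 1. In that case $P(x^*,y)/P(q,y)=(1-\xi)/\xi=\alpha$.

The two corollaries of [1] follow as they do there.

*Corollary 1:* In the setting of Theorem 3, if all feasible trajectories have the same prior, then $q$ is a MAP trajectory. This applies to a regular graph with uniform initial and transition probabilities.

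*Proof:* Here $\mu(q)=m$, so $\alpha=1$. □

*Corollary 2:* In the setting of Theorem 3, let $r=\max_x\mu(x)/m$ and $\epsilon_1>0$. If
$$\log\frac{\eta}{1-\eta}\ge\frac{\log r\,\log((1-\xi)/\xi)}{\log(1+\epsilon_1)},$$
then $P(x^*,y)\le(1+\epsilon_1)P(q,y)$.

*Proof:* Since $\mu(q)/m\le r$, the hypothesis gives $\log\alpha\le\log(1+\epsilon_1)$. □

## VI. Conclusion

For identical sensors with $1/2<\eta<1$ and $0<\xi\le1/2$, ignoring false detections amounts to giving the prior extra weight. The robustness theorem of Oh and Sastry follows by bounding that weight. Their two bounds on the probability that the true trajectory fails a pruning test follow from one exponential moment.

## Appendix

### A. Proof of Theorem 1

Given $X$, the terms of $S_t(X)$ are independent bits with means $\eta_{X_k}\ge\eta$. For $u>0$, the inequalities $1-z\le e^{-z}$ and $1-e^{-u}>u-u^2/2$ give
$$\mathbb E\,e^{-uS_t(X)}=\mathbb E\prod_{k=1}^t\left(1-\eta_{X_k}(1-e^{-u})\right)<e^{-\eta t(u-u^2/2)}.$$
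By Markov's inequality,
$$P\big(S_t(X)<(1-u)\eta t\big)<e^{u(1-u)\eta t}\,e^{-\eta t(u-u^2/2)}=e^{-\eta tu^2/2}.\tag{5}$$
This also holds for $u=0$, because $S_t(X)=t$ has positive probability.

Take $u=\sqrt{\frac{2}{\eta t}\log\frac{T}{s\epsilon}}$. Each test is then failed with probability less than $s\epsilon/T$, and there are at most $T/s$ tests. □

### B. Proof of Theorem 2

Apply (5) at $t=ks$ with $u=\sqrt{\frac{2}{\eta s}\log\frac{1+\epsilon}{\epsilon}}$. Summing over $k$,
$$P(W_\infty)<\sum_{k\ge1}\left(\frac{\epsilon}{1+\epsilon}\right)^k=\epsilon.\qquad\square$$

### C. Proof of Theorem 3

Put $a=\eta/(1-\eta)>1$, and define $\lambda\ge0$ by $a^\lambda=(1-\xi)/\xi$. Then $\alpha=(\mu(q)/m)^\lambda$.

If $y$ contains $D$ ones, then (1) reads
$$Q(x,y)=\mu(x)\,\eta^{S(x)}(1-\eta)^{T-S(x)},\qquad P(x,y)=Q(x,y)\,\xi^{D-S(x)}(1-\xi)^{(N-1)T-D+S(x)}.\tag{6}$$
So, up to positive factors independent of $x$, we have $Q\propto\mu a^{S}$ and $P\propto\mu a^{(1+\lambda)S}$. Therefore
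$$\mu(x)^\lambda P(x,y)\ \propto\ Q(x,y)^{1+\lambda}.$$
By (3), $q$ maximizes the right side, so it maximizes the left side. Thus
$$m^\lambda P(x^*,y)\le\mu(x^*)^\lambda P(x^*,y)\le\mu(q)^\lambda P(q,y).$$
This is the upper bound in (4). The lower bound is the definition of $x^*$. □

### D. Endpoint Values in Theorem 3

When $\eta\in\{1/2,1\}$ or $\xi=0$, the formula for $\alpha$ needs interpretation. Equation (6) remains valid with $0^0=1$, and (4) holds with $\alpha=1$ in the following cases.

1) If $\xi=1/2$, then $P\propto Q$, and (3) applies.
2) If $\eta=1$, then $Q(q,y)\ge Q(x^*,y)>0$ forces $S(q)=S(x^*)=T$. So $P/Q$ takes the same value at $q$ and at $x^*$, and (3) applies.
3) If $\xi=0$, $1/2<\eta<1$ and $\mu(q)=m$, note that $q$ does not depend on $\xi$. For every $\xi\in(0,1/2]$, Theorem 3 gives $P(x,y)\le P(q,y)$ for all $x$. Now let $\xi\downarrow0$.

In every other endpoint case, either $\alpha=\infty$ or its exponent is $0/0$, so no upper bound is asserted.
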